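# An unconditional succinctness barrier for deterministic one-shot learners of tree languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimal deterministic automaton of a regular tree language can be inferred in polynomial time from membership queries and a representative sample. We show that allowing non-deterministic output hardly improves the guaranteed size. Over a fixed alphabet of maximal rank 2, every deterministic polynomial-time learner that is correct on all regular targets returns at least $N-\sqrt N$ states for infinitely many targets that have index $N$ and an automaton with at most $(\log N)^6$ states. No complexity assumption is needed. For binary strings, the Exponential Time Hypothesis gives the same conclusion for targets whose canonical residual automaton has at most $C\log N$ states, where $C$ depends on the learner. This logarithmic order is optimal. We also give a counterexample to Kasprzik's learner RESI, and show that a polynomial replacement exists if and only if P = PSPACE.

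**Keywords:** Grammatical inference, one-shot learning, tree automata, residual automata, inapproximability

## 1 Introduction

A one-shot learner consults its sources of information about a language $L$ and then commits to one description of it. Three sources are common.

- *Membership queries (MQs)* reveal whether a chosen object belongs to $L$.
- *Equivalence queries (EQs)* either confirm a hypothesis or produce a counterexample.
- *Finite samples* are supplied in advance. A positive sample is *representative* if it uses every useful transition of the minimal deterministic automaton.

For strings, Angluin showed that MQs together with a representative sample [2] or with EQs [3] yield the minimal deterministic automaton in polynomial time. Besombes and Marion [4] carried the first result over to trees with their learner ALTEX, which was later amended by Kasprzik [20].

Non-deterministic automata can be exponentially smaller. This has motivated learners for residual automata, a non-deterministic class with a canonical form [6, 7, 12, 13]. Kasprzik [20] proposes two such learners for trees and examines where exponential costs hide in the shifts from strings to trees and from determinism to non-determinism. She points out that polynomial bounds are obtained by measuring a learner against the sample or the deterministic automaton, and not against the small automaton it is meant to find.

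We grant the learner this generous measure and ask how much succinctness it can then guarantee. Figure 1 gives the answer. The learner may return any non-deterministic automaton, and it is required to save only $\sqrt N$ of the $N$ deterministic states. Any other fixed root of $N$ leads to similar results.

| targets | states that suffice | states returned, at least | assumption |
|---|---|---|---|
| trees of rank 2 (Theorem 1) | $(\log N)^6$ | $N-\sqrt N$ | none |
| binary strings (Theorem 4) | $C\log N$, residual | $N-\sqrt N$ | ETH |
| binary strings (Theorem 5) | $\sqrt N$, residual | $N-\sqrt N$ | P ≠ PSPACE |

Figure 1: The worst case for every deterministic polynomial learner from MQs and a representative sample that is correct on all regular targets. The constant $C$ depends on the learner.

The closest earlier work concerns converting a deterministic string automaton (DFA) with $N$ states into a small non-deterministic one (NFA). Jiang and Ravikumar [19] proved the exact problem PSPACE-complete, and Denis, Lemay and Terlutte [13] did the same for several problems on residual automata. Under cryptographic assumptions, Gramlich and Schnitger [15] excluded approximation factors of $\sqrt N/\mathrm{polylog}\,N$ for states and $N/\mathrm{polylog}\,N$ for transitions. Gruber and Holzer [16] obtained polynomial factors from P ≠ NP. The hardness of biclique cover [8] gives $N^{1-\varepsilon}$ over growing alphabets.

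Our string bound excludes the factor $o(N/\log N)$ over two letters under the Exponential Time Hypothesis (ETH). This is tight, since the minimal DFA itself achieves $O(N/\log N)$. For trees we exclude the factor $o(N/(\log N)^6)$ for deterministic algorithms outright. We know of no earlier unconditional bound of this kind with a deterministic automaton as input.

Several ingredients are borrowed. Hiding a union-universality question in a deterministic automaton is the idea of [19]. Checking a computation cell by cell goes back to Kozen [21] for strings; for trees see Seidl [23]. We also use the fingerprinting test for equality (see [22]), fooling sets [5], and a Gilbert–Varshamov argument for quasi-cyclic codes (compare [10]). The main new device is the *clash* of Subsection 3.1. It prevents a tree automaton from sharing out an expensive test among many branches.

Section 2 fixes the notions we need. Subsection 3.1 treats trees, Subsection 3.2 treats residual automata, and Section 4 discusses the scope of the results. Auxiliary proofs and the counterexample to RESI are in the Appendix.

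## 2 Preliminaries

Logarithms are binary and $[n]=\{1,\dots,n\}$. We use the estimate $\sum_{i\le d}\binom ni\le(3n/d)^d$ for $1\le d\le n$.

### 2.1 Trees and residual languages

We follow the notation of [20]. An FTA is a bottom-up finite tree automaton, and a DFTA is a deterministic one. Strings are trees with unary symbols and one leaf symbol, so an NFA may have several initial states.

The *residual* $t^{-1}L$ is the set of contexts $e$ with $e[\![t]\!]\in L$. We write $t\equiv_L t'$ if $t$ and $t'$ have the same residual. The number of classes is the *index* $I_L$. It is the number of states of the minimal total DFTA $\mathcal A_L$. Removing the failure state, if there is one, gives $\mathcal A_L^\circ$.

A residual is *prime* if it is not the union of the residuals strictly contained in it. An FTA is *residual* if the contexts accepted from each state form a residual of its language. The canonical residual automaton $\mathcal R_L$ has the primes as states, and those containing the empty context $\Box$ are accepting. For primes $t_i^{-1}L$ and $y$, it has a transition $f(t_1^{-1}L,\dots,t_n^{-1}L)\to y$ whenever $y\subseteq f(t_1,\dots,t_n)^{-1}L$. It recognizes $L$, and no residual FTA for $L$ has fewer states [7, 13].

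Let $\mathrm{res}(L)$ be the number of primes, and let $\mathrm{nd}(L)$ be the least number of states of any FTA for $L$. Then
$$\log I_L\le \mathrm{nd}(L)\le\mathrm{res}(L)\le I_L .$$

### 2.2 Learners

A finite set $X_+\subseteq L$ is *representative* if, for every subtree $f(t_1,\dots,t_n)$ of a member of $L$, some member of $X_+$ has a subtree $f(t'_1,\dots,t'_n)$ with $t'_i\equiv_L t_i$ for all $i$. Its size $m$ is its total number of nodes.

**Definition 1** A *polynomial learner* over a fixed alphabet is a deterministic algorithm with the following property. Given MQs for any regular language $L$ over that alphabet and any representative sample of size $m$, it returns an FTA for $L$ in time polynomial in $m$.

The amended ALTEX is a polynomial learner and returns $\mathcal A_L^\circ$ [20, Theorem 1 and the analysis following it]. Lower bounds for polynomial learners therefore also apply to algorithms that receive the minimal DFTA as input.

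**Definition 2** Let $a\ge2$ be an integer. A learner *$a$-compresses* a class of languages if, for all but finitely many $L$ in the class, every automaton it returns for $L$ has fewer than $I_L-I_L^{1/a}$ states.

### 2.3 Two hard problems

**Definition 3** A *cell system* with $s$ cells over a finite set $\Delta$ consists of a start $x^0\in\Delta^s$, a goal $x^*\in\Delta^s$, and a list of rules. A rule is a tuple $r=(r_1,\dots,r_s)$ of partial maps $\Delta^2\to\Delta$. The start is *derivable*. If $x$ and $y$ are derivable and $r$ is a rule, then $(r_j(x_j,y_j))_{j\in[s]}$ is derivable provided that all its entries are defined.

**Lemma 1** *There is a set $\Delta$ such that, for cell systems over $\Delta$ with $s$ cells and $O(s)$ rules, derivability of the goal is EXPTIME-hard and cannot be decided deterministically in time $2^{o(s)}$.*

**Definition 4** A *cover instance* is a total DFA over $\{0,1\}$ with $s$ states and a non-empty set of *entry* states. Let $C_q$ be the language accepted from state $q$. The instance is *covering* if every word lies in $C_q$ for some entry $q$.

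ETH states that for some $\delta>0$, 3-SAT on $n$ variables has no deterministic algorithm running in time $O(2^{\delta n})$.

**Lemma 2** *Deciding whether an instance is covering is PSPACE-hard. Under ETH, it cannot be done in time $O(2^{\delta s})$ for some $\delta>0$.*

Both lemmata are variants of known reductions; for the ETH part compare [14]. Proofs are in Appendix A.1.

## 3 Two shifts, two lower bounds

In both constructions we turn an instance of a hard problem into a target whose DFTA can be written down without solving the instance. The answer determines whether the target has a very small FTA or almost no FTA smaller than its DFTA.

### 3.1 The tree case

#### 3.1.1 The target language

Fix a cell system as in Lemma 1. Add the total *copy rule*, given by $r_j(x,y)=y$ for all $j$. This does not change derivability. Choose positive integers $d,R$ and a prime $p$ with
$$d\le s\le R,\qquad 6d^2\le R,\qquad R^2\le p. \tag{1}$$

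A *polynomial* will always be one of the $p^d$ polynomials of degree less than $d$ over $\mathbb F_p$. We regard $[R]$ as a subset of $\mathbb F_p$. For $v\in\{1,\dots,p-1\}$, let $\kappa(v)$ be the element of $[R]$ congruent to $v$ modulo $R$. Each element of $[R]$ has at most $2(p-1)/R$ preimages under $\kappa$.

**Definition 5** For a polynomial $c$, put
$$Z(c)=\{i\in[R]\mid c(i)=0\},\qquad V(c)=\{\kappa(c(j))\mid j\in[d],\ c(j)\ne0\}.$$
Polynomials $c$ and $c'$ *clash* if $V(c)\cap Z(c')\ne\emptyset$ or $V(c')\cap Z(c)\ne\emptyset$.

If $c\neq0$, then $|Z(c)|<d$ and $V(c)\ne\emptyset$. Since $Z(0)=[R]$, the zero polynomial clashes with every other polynomial.

An *edit* is a triple $(j,x,j')\in[s]\times(\Delta\cup\{\bot\})\times[s]$, where $\bot$ means "undefined". List the monomials $1,X,\dots,X^{d-1}$, the rules, and the edits. By repeating entries, give the three lists a common length $M=O(s^2)$. Number each list from $0$, with the copy rule as rule $0$.

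The alphabet consists of the constants $\mathsf{nil},\mathsf{zero}$, the unary symbols $\mathsf{succ},\mathsf{seed}$, and the binary symbols $\mathsf{add},\mathsf{edit},\mathsf{rule},\mathsf{join}$. We distinguish three sorts of trees.

- *Numerals* are the trees $\bar\imath=\mathsf{succ}^i(\mathsf{nil})$ for $0\le i<M$.
- *Sums* denote polynomials. The tree $\mathsf{zero}$ denotes $0$. If $u$ denotes $c$, then $\mathsf{add}(u,\bar\imath)$ denotes $c$ plus monomial number $i$.
- *Computations* are the *seeds* $\mathsf{seed}(u)$ for sums $u$ and, for computations $t$ and $t'$, the trees $\mathsf{edit}(t,\bar\imath)$ and
$$t\circ_i t':=\mathsf{join}(\mathsf{rule}(t,\bar\imath),t').$$

A tree is *well-formed* if it is a subtree of a computation. The polynomial of $\mathsf{seed}(u)$ is the one denoted by $u$. The *lead polynomial* $c(t)$ of a computation $t$ is the polynomial of its leftmost seed. There is a *clash* at $t\circ_it'$ if $c(t)$ and $c(t')$ clash.

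Each cell $j\in[s]$ gives a computation a value $\mathrm{val}_j\in\Delta\cup\{\bot\}$, and it may *object* at some nodes.

- A seed with polynomial $c$ has value $x^0_j$ if $c(j)=0$, and $\bot$ otherwise.
- Consider $t\circ_it'$, and let $r$ be rule number $i$. If one of $\mathrm{val}_j(t),\mathrm{val}_j(t')$ is $\bot$, the value is $\bot$. Otherwise it is $r_j(\mathrm{val}_j(t),\mathrm{val}_j(t'))$. If $r_j$ is undefined on this pair, cell $j$ objects and the value is $\bot$.
- Consider $\mathsf{edit}(t,\bar\imath)$, and let $(j,x,j')$ be edit number $i$. Cell $j'$ objects if $\mathrm{val}_{j'}(t)\ne\bot$. The value of cell $j$ becomes $x$ if $\mathrm{val}_j(t)\neq\bot$. All other values are kept.

**Definition 6** Let $K$ be the set of computations $t$ that contain a clash or an objection, or that satisfy $\mathrm{val}_j(t)\notin\{\bot,x^*_j\}$ for some $j$. The target $L$ consists of $K$ and all computations containing a seed with polynomial $0$.

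**The purpose of clashes and edits.** A non-zero seed activates fewer than $d$ cells, which a DFTA can afford to follow. A zero seed activates all cells, but then the DFTA accepts anyway. A small FTA cannot test whether a polynomial is zero, although it can follow one cell. If the goal is not derivable, some cell finds fault with every computation whose seeds are all zero, so the test is unnecessary for these computations.

Computations with both zero and non-zero seeds also need a cheap reason for acceptance. A natural choice would be that two seeds have different roots. But an FTA could then test a different root at each seed, which would replace the zero test even when the goal is derivable. Clashes separate zero from non-zero and can still be avoided by rescaling, which leaves all roots in place. Edits serve only to keep the sample small.

#### 3.1.2 The size of its automata

Put $W=(3R/d)^{2d}(|\Delta|+1)^d$ and $D=(M+1)(W+2)$.

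**Lemma 3** *We have $p^d\le I_L\le p^d+D$. A DFTA and a representative sample for $L$ can be constructed in time polynomial in $p^d+D$.*

*Proof.* Call a computation *quiet* if it contains no zero seed, no clash and no objection. A *summary* is a triple $(V(c),Z(c),\nu)$, where $c\ne0$ and $\nu$ is a partial map from $Z(c)\cap[s]$ to $\Delta$. There are at most $W$ summaries. The lead polynomial and the values of a quiet computation $t$ determine a summary, because $\mathrm{val}_j(t)\neq\bot$ implies $j\in Z(c(t))$.

Our DFTA assigns states as follows.

- A numeral receives its number, and a sum receives its polynomial.
- A quiet computation receives its summary, and any other computation receives $\top$.
- A tree $\mathsf{rule}(t,\bar\imath)$ receives the state of $t$ paired with $i$.
- A tree that is not well-formed receives a sink state.

Summaries determine clashes, objections and new values, so this defines transitions. The accepting states are $\top$ and the summaries in which some defined value differs from the goal. The automaton recognizes $L$ and has at most $p^d+D$ states. It can be tabulated within the stated time.

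Every state $q$ other than the sink has an explicit access tree $t_q$ of size polynomial in $p$, $d$ and $M$. A polynomial needs fewer than $dp$ additions, and $\mathsf{seed}(\mathsf{zero})$ reaches $\top$. For a summary $(V(c),Z(c),\nu)$, start from a seed with polynomial $c$ and choose $j'\in[s]\setminus Z(c)$. Apply the edit $(j,\nu(j),j')$ for each $j\in Z(c)\cap[s]$. Cell $j'$ never objects, so the summary is reached. The remaining states are immediate.

Each well-formed tree can be completed to a member of $L$ by a context of constant size: extend it to a computation and join a zero seed. Complete every well-formed tree $f(t_{q_1},\dots,t_{q_n})$ in this way. Trees with the same state are equivalent, so the result is a representative sample. It has polynomial size because $n\le2$.

Finally, consider sums with polynomials $c\ne c'$. Take the context that adds $-c$, forms a seed, and applies the edits that erase all values of a seed with polynomial $c'-c$ without objection. It carries the first sum into $L$ and the second out of $L$. Hence $I_L\ge p^d$. ■

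**Lemma 4** *If the goal is not derivable, then $\mathrm{nd}(L)=O(pR)$.*

*Proof.* We first show that $L=K$. Let $t$ be a computation with a zero seed.

Suppose that $t$ also has a non-zero seed. A minimal subcomputation with seeds of both kinds has the form $t_1\circ_it_2$, where one argument has only zero seeds and the other only non-zero seeds. Their lead polynomials clash, so $t\in K$.

Suppose that all seeds of $t$ are zero. If some cell objects, then $t\in K$. Otherwise, induction on subcomputations shows that no edit occurs, that all values are defined, and that they form a derivable vector. This vector differs from the goal, so again $t\in K$.

We now give an FTA for $K$. It evaluates numerals with $M$ states. On sums it has the $pR$ states $(i,v)\in[R]\times\mathbb F_p$, meaning that the polynomial has value $v$ at $i$. The point $i$ is guessed at $\mathsf{zero}$. On computations it has one state for each of these properties of $t$:

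- $t$ is a computation;
- $i\in Z(c(t))$, for each $i\in[R]$;
- $i\in V(c(t))$, for each $i\in[R]$;
- $\mathrm{val}_j(t)=x$, for each $j\in[s]$ and $x\in\Delta$;
- $t$ contains a clash or an objection.

At $\mathsf{rule}(t,\bar\imath)$ it stores one property of $t$ together with $i$.

For a seed, each property that holds is witnessed by one state $(i,v)$ of its sum. For an edit or a join, each property that holds is witnessed by one property of each argument. In particular, a new clash is witnessed by $i\in V$ on one side and $i\in Z$ on the other, and a new objection by the values of the objecting cell. These witnesses define the transitions.

The accepting states are the last property and the properties $\mathrm{val}_j(t)=x$ with $x\ne x_j^*$. The number of states is
$$M+pR+(M+1)(2+2R+s|\Delta|),$$
which is $O(pR)$ by (1). ■

**Lemma 5** *If the goal is derivable, then $\mathrm{nd}(L)\ge p^d$.*

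*Proof.* Any polynomial can be turned into any other by adding monomials. So there is a sum $u$ that denotes $0$ and whose subsums denote all $p^d$ polynomials.

Translate a derivation tree of the goal into a computation $T$. The start becomes $\mathsf{seed}(u)$. An application of rule $i$ to vectors with translations $T_1$ and $T_2$ becomes
$$\mathsf{seed}(u)\circ_0(T_1\circ_iT_2).$$

Call two occurrences of seeds *neighbours* if they are the leftmost seeds of the two arguments of some $\circ$. Each occurrence has at most three neighbours. Indeed, the leftmost seed of $T_1$ is compared at most at the root of $T_1$ and at the two displayed operations. After that it is no longer leftmost. The leftmost seed of $T_2$ is compared at most twice.

Suppose that an FTA with fewer than $p^d$ states recognizes $L$. Since $T\in L$, we can fix an accepting run on $T$. Within each seed occurrence $\omega$, the run gives the same state to two subsums that denote different polynomials. The context between them adds some polynomial $\varphi_\omega\ne0$. Inserting $\lambda_\omega$ further copies of this context preserves acceptance and changes the polynomial of the seed to $\lambda_\omega\varphi_\omega$. We may do this independently for all seeds.

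We choose $\lambda_\omega\in\{1,\dots,p-1\}$ such that
$$V(\lambda_\omega\varphi_\omega)\cap Z(\varphi_{\omega'})=\emptyset\quad\text{for all neighbours }\omega'\text{ of }\omega. \tag{2}$$
To see that this is possible, note that the sets $Z(\varphi_{\omega'})$ together contain at most $3(d-1)$ points. For each $j\in[d]$ with $\varphi_\omega(j)\ne0$, the map $\lambda\mapsto\lambda\varphi_\omega(j)$ permutes the non-zero field elements. The number of excluded values of $\lambda_\omega$ is thus at most
$$d\cdot3(d-1)\cdot\frac{2(p-1)}R<p-1 .$$

Let $T'$ be the resulting accepted tree. It has no zero seed. Multiplication by a non-zero scalar does not change $Z$, so by (2) it has no clash. By induction, each value in $T'$ is either $\bot$ or the corresponding entry of the vector in the derivation. Hence no cell objects, and every defined value at the root agrees with the goal. So $T'\notin L$, a contradiction. ■

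#### 3.1.3 MQs and a positive sample

**Theorem 1** *Let $a\ge2$. Over the eight symbols above, no polynomial learner $a$-compresses the class of languages with $\mathrm{nd}(L)\le(\log I_L)^{2a+2}$.*

*Proof.* Given a cell system, put $d=\lceil\sqrt s\,\rceil$ and $R=6d^2$. Then $D\le(Cd^2)^d$ for an integer constant $C\ge6$. Let $p$ be the least prime with $p\ge(Cd^2)^a$. Condition (1) holds, and $p=O(d^{2a})$ by Bertrand's postulate.

Since $D\le p^{d/a}$, Lemma 3 gives
$$I_L-I_L^{1/a}\le p^d\le I_L. \tag{3}$$

Suppose that a polynomial learner $a$-compresses the class. Construct the DFTA and the sample of Lemma 3. Run the learner on the sample and answer its MQs with the DFTA. This takes time $p^{O(d)}=2^{O(\sqrt s\log s)}$.

If the goal is derivable, the output has at least $p^d$ states by Lemma 5. Otherwise $\mathrm{nd}(L)=O(d^{2a+2})$ by Lemma 4. As $\log I_L\ge d\log p$, for large $s$ the target belongs to the class and is not one of the finitely many exceptions. By (3), the output then has fewer than $p^d$ states.

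Counting states thus decides derivability in time $2^{o(s)}$, contrary to Lemma 1. ■

**Theorem 2** *Let $a\ge2$. Given $\mathcal A_L$ over the same alphabet, it is EXPTIME-hard to distinguish $\mathrm{nd}(L)\le I_L^{1/a}$ from $\mathrm{nd}(L)\ge I_L-I_L^{1/a}$.*

*Proof.* We may assume that $s$ is large. Put $d=2a$ and $R=s$, and let $p$ be the least prime with $p\ge DR^2$. Now $p^d+D$ is polynomial in $s$, so the DFTA of Lemma 3 can be built and minimized in polynomial time. Since $D\le p$, inequality (3) holds. Lemma 5 covers the derivable case. In the other case, Lemma 4 gives $\mathrm{nd}(L)\le p^2\le I_L^{1/a}$. ■

### 3.2 The residual case

We first record what can be achieved. The algorithm is a backward subset construction, in the spirit of the constructions in [13].

**Theorem 3** *For every regular tree language $L$, the automaton $\mathcal R_L$ can be learned from MQs and a representative sample of size $m$ in time $2^{\mathrm{res}(L)}m^{O(1)}$. If P = PSPACE, time $m^{O(1)}$ suffices.*

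*Proof.* Obtain $\mathcal A_L^\circ$ with ALTEX and identify its states with their residuals. The *column* of a context is the set of states containing it. Every residual is a union of primes, so a column is determined by the primes in it. There are therefore at most $2^{\mathrm{res}(L)}$ columns.

The column of $\Box$ is the set of accepting states. All others arise from it by repeatedly taking preimages under contexts of depth one. Such a context induces a partial map on the states. Unless that map is empty, it is specified by a transition and an argument position. So there are polynomially many maps, and a graph search lists all non-empty columns within the stated time.

We have $q\not\subseteq q'$ exactly if some column contains $q$ but not $q'$. A state $q$ is prime exactly if some column contains $q$ and no $q'\subsetneq q$. These facts and the transitions of $\mathcal A_L^\circ$ determine $\mathcal R_L$. Both tests are in PSPACE, since a sequence of columns can be guessed one column at a time. ■

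Polynomial time thus suffices as long as $\mathrm{res}(L)=O(\log I_L)$. We show that under ETH this is the limit, even for binary strings.

#### 3.2.1 The target language

Fix $a\geq 2$ and a cover instance with $s$ states. Choose positive integers $y$ and $t$, and put $n=2ayt$ and $z=(8a+1)y$. We require
$$2^yt\ge6s,\qquad n\le s,\qquad 7s2^z\le2^{yt}. \tag{4}$$
Let $\ell=\lceil s/n\rceil$ and $J=[\ell]\times\mathbb Z_n$, so that $s\le|J|\le2s$. Let $\sigma$ be the cyclic shift on $\mathbb F_2^n$. The following code takes the place of the polynomials. Its construction is in Appendix A.1.

**Lemma 6** *In time $2^{O(n)}$ one can find linear maps $\psi_1,\dots,\psi_\ell:\mathbb F_2^n\to\mathbb F_2^z$ with the following property. Write $x[j]=\psi_b(\sigma^ix)$ for $j=(b,i)\in J$. Then every $x\ne0$ satisfies $x[j]=0$ for fewer than $t$ indices $j$.*

Fix a map $\eta$ from $J$ onto the entries, and a unit vector $g\in\mathbb F_2^n$. Let the block $0$ act on $\mathbb F_2^n$ by $x\mapsto\sigma x$, and the block $10$ by $x\mapsto x+g$. Each word $u\in\{0,10\}^*$ then acts as a permutation $x\mapsto x\cdot u$. Any vector can be carried to any other. Write $x_u$ for the image of the zero vector under $u$, and define
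$$K_0=\{u\,111\,w\mid u\in\{0,10\}^*,\ \exists j\in J:\ x_u[j]=0\text{ and }w\in C_{\eta(j)}\},$$
$$L_0=K_0\cup\{u\,111\,w\mid u\in\{0,10\}^*,\ x_u=0,\ w\in\{0,1\}^*\}.$$

Extend the cover instance to a partial DFA $\mathcal B$ by adding non-accepting states $(j,v)\in J\times\mathbb F_2^z$ with the moves
$$((b,i),v)\xrightarrow{0}((b,i-1),v),\qquad (j,v)\xrightarrow{10}(j,v+g[j]),\qquad (j,0)\xrightarrow{111}\eta(j).$$
Each added state needs at most two non-accepting auxiliary states to read the blocks. So $\mathcal B$ has states $q_1,\dots,q_k$ with $k\le7s2^z$.

A word $u\in\{0,10\}^*$ maps the set $\{(j,0)\mid j\in J\}$ onto $\{(j,x_u[j])\mid j\in J\}$. Hence $K_0$ is the union of the languages accepted from the states $(j,0)$. Our target is
$$L=0L_0\ \cup\ \bigcup_{i=1}^k1^i0\,C_{q_i},$$
where $C_{q_i}$ is the language accepted from $q_i$ in $\mathcal B$.

**Lemma 7** *The automaton $\mathcal A_L$ and a representative sample can be constructed in time $2^{O(n)}$, with an absolute constant in the exponent. Moreover:*

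1. *$I_L\le2^{n+1}+2^{n/a}$.*
2. *If the instance is covering, then $\mathrm{res}(L)\le2k+1\le 2^{n/a}$.*
3. *If it is not covering, then $\mathrm{nd}(L)\ge2^{n+1}$.*

*Proof.* (1) A DFA for $L_0$ stores $x_u$ and whether the first $1$ of a block has been read. This takes $2^{n+1}$ states. On a second $1$, it replaces $x_u$ by the set $\{\eta(j)\mid x_u[j]=0\}$, or by a symbol "all" if $x_u=0$. It then checks for the third $1$. From there it runs the subset construction, or accepts everything in the case of "all".

By Lemma 6, these sets have fewer than $t$ elements, and they never grow. There are at most $(3s/t)^t\le2^{yt}$ such sets. Adding $\mathcal B$, a path for the prefixes $1^i$, and a sink gives a DFA for $L$. By (4), its number of states beyond the first $2^{n+1}$ is at most
$$2(2^{yt}+1)+2k+2\le4\cdot2^{yt}+4\le2^{2yt}=2^{n/a}.$$
Minimize this DFA. For each useful transition, put a shortest accepted word using it into the sample.

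(2) If the instance is covering, then $L_0=K_0$, because the zero vector vanishes at every $j$. Add to $\mathcal B$ a path $p_0\xrightarrow1p_1\xrightarrow1\cdots\xrightarrow1p_k$ with initial state $p_0$. On the letter $0$, let $p_i$ go to $q_i$ for $i\geq 1$, and let $p_0$ go to all states $(j,0)$. This NFA recognizes $L$. The states $p_i$ and $q_i$ accept the residuals of $1^i$ and $1^i0$, so the NFA is residual.

(3) Let $w$ be accepted from no entry. For each vector $x$, choose $u_x,v_x\in\{0,10\}^*$ such that $u_x$ carries zero to $x$, and $v_x$ begins with $10$ and carries $x$ to zero. In an NFA for $L$, fix an accepting run on $0u_xv_x111w$. Let $\alpha_x$ and $\beta_x$ be its states after $0u_x$ and $0u_x1$.

If $\alpha_x=\alpha_{x'}$ or $\beta_x=\beta_{x'}$ with $x\ne x'$, the NFA accepts $0u_{x'}v_x111w$. This word is not in $L$, since $x'\cdot v_x\ne0$. If $\beta_{x'}=\alpha_x$ for any $x$ and $x'$, the NFA accepts a word beginning with $0u_{x'}110$, and $L$ has no such word. So all $2^{n+1}$ states are distinct. ■

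Call the instance *trivial* if $I_L<2^{n+1}$. This can be read off from $\mathcal A_L$, and trivial instances are covering by part 3. All other instances satisfy
$$I_L-I_L^{1/a}\le2^{n+1}\le I_L. \tag{5}$$

#### 3.2.2 MQs and a positive sample

**Theorem 4** *Assume ETH. For every $a\ge2$ and every polynomial learner for binary strings, there is a constant $C$ such that the learner does not $a$-compress the class of languages with $\mathrm{res}(L)\le C\log I_L$.*

*Proof.* Building $L$ and simulating the learner takes time $O(2^{cn})$, where $c\geq 1$ depends only on the learner. Take $\delta<1$ from Lemma 2. Choose a constant $y$ with $13acy2^{-y}\le\delta$, and put $t=\lceil6s/2^y\rceil$.

For large $s$ we have $cn\le\delta s$, and (4) holds because $z$ is constant and $t=\Theta(s)$. Also $k=O(s)=O(n)$. Hence there is a constant $C$ with $\mathrm{res}(L)\le C\log I_L$ for all non-trivial covering instances.

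Suppose that the learner $a$-compresses this class. By (5) and Lemma 7, a large non-trivial instance is covering exactly if the output has fewer than $2^{n+1}$ states. This decides the problem in time $O(2^{\delta s})$, contrary to Lemma 2. ■

Let $\mathcal S_a$ be the class of regular languages over $\{0,1\}$ with $\mathrm{res}(L)\le I_L^{1/a}$.

**Theorem 5** *Let $a\ge2$. Given $\mathcal A_L$, it is PSPACE-hard to distinguish $L\in\mathcal S_a$ from $\mathrm{nd}(L)\ge I_L-I_L^{1/a}$. The following are equivalent:*

1. *P = PSPACE.*
2. *Some polynomial learner for binary strings always returns $\mathcal R_L$.*
3. *Some polynomial learner for binary strings $a$-compresses $\mathcal S_a$.*

*Proof.* Put $y=\lceil\log(6s)\rceil$ and $t=8a+3$. Then $n=\Theta(\log s)$, condition (4) holds for large $s$, and the construction takes polynomial time. For non-trivial instances, Lemma 7 and (5) give the gap. Map trivial instances to a fixed member of $\mathcal S_a$ of large index. For example, $\{0,1\}^*0\{0,1\}^h$ has index $2^{h+1}$ and $h+2$ primes [13].

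Statement 1 implies statement 2 by Theorem 3. Statement 2 implies statement 3, since $I_L^{1/a}<I_L-I_L^{1/a}$ for $I_L>4$. A learner as in statement 3 decides the gap problem in polynomial time. ■

#### 3.2.3 Labelled samples, and MQs and EQs

For DFA, polynomial learning is possible in both of the following settings [3, 11].

**Theorem 6** *Let $a\ge2$ and assume $\mathrm{PSPACE}\ne\Sigma_2^p$. Then no deterministic learner of either of the following kinds $a$-compresses $\mathcal S_a$.*

1. *The learner maps labelled samples to NFA in polynomial time. Every regular $L\subseteq\{0,1\}^*$ has a correctly labelled characteristic sample of size polynomial in $I_L$, on all of whose correctly labelled supersets the learner returns an NFA for $L$. Compression is required only on these supersets.*
2. *The learner identifies every regular $L\subseteq\{0,1\}^*$ from MQs and from EQs for arbitrary NFA. The teacher always returns the length-lexicographically first counterexample. The total time, including reading the counterexamples in full, is polynomial in $I_L$.*

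*Proof.* Use the parameters of Theorem 5, and consider a large non-trivial instance.

(1) We use unions of samples, as in [11]. Let $X$ and $Y$ range over correctly labelled samples within the polynomial size bound. We claim that the instance is covering exactly if there is an $X$ such that, for all $Y$, the output on $X\cup Y$ has fewer than $2^{n+1}$ states. For a covering instance, take $X$ to be characteristic. For any other instance, take $Y$ to be characteristic. Labels can be checked with $\mathcal A_L$, so the condition is in $\Sigma_2^p$.

(2) An NP oracle lets us find the first counterexample among the words whose length is within the learner's time bound. If there is none, the hypothesis is correct, since reading a longer counterexample would violate that bound. We can thus simulate the learner and count the states of its output in $\mathrm P^{\mathrm{NP}}\subseteq\Sigma_2^p$. ■

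## 4 Discussion

ALTEX makes no attempt to exploit non-determinism. By Theorem 1, its guarantee of $I_L$ states is nevertheless optimal up to an arbitrarily small power of $I_L$, even on targets with automata of polylogarithmic size. Both shifts studied in [20] are used in this result. For strings, P = PSPACE would allow a smallest NFA to be computed in polynomial time, so an unconditional bound would separate these classes. By Theorem 3, the same holds if $\mathrm{nd}$ is replaced by $\mathrm{res}$ in Theorem 1.

Theorem 2 of [20] asserts that the polynomial algorithm RESI returns $\mathcal R_L$ from every representative sample. That assertion is false, as Appendix A.2 shows. Its proof assumes that every prime residual has a transition that all smaller residuals lack, whereas primality may become visible only in a deeper context. By Theorems 3 and 5, a polynomial replacement exists exactly if P = PSPACE.

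The learner of Bollig et al. [6] does return $\mathcal R_L$, with a bound polynomial in $I_L$ and the length of the longest counterexample. Under the assumption of Theorem 6, the second parameter conceals a superpolynomial cost even when the teacher supplies shortest counterexamples.

Our lower bounds concern deterministic learners that are correct on every regular target. They do not cover learners that may err whenever the target has no small automaton. We also leave open whether $(\log I_L)^6$ can be lowered to $O(\log I_L)$ for trees without any assumption.

## A Appendix

### A.1 Proofs

**Proof of Lemma 1.** The class $\mathrm{DTIME}(2^{O(n)})$ contains a language outside $\mathrm{DTIME}(2^n)$ by the time hierarchy theorem [17]. By padding, it also contains an EXPTIME-hard language. Take their disjoint union. Every language in this class is accepted by an alternating machine in linear space [9].

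We may assume that the machine has one tape of $s=\Theta(n)$ cells and never visits the two outermost cells. We may also assume that it has a unique accepting halting configuration, and that each non-halting configuration has two successors, possibly equal.

Write configurations as words of length $s$, with the state attached to the scanned symbol. This defines $\Delta$. The start of the cell system is the accepting halting configuration, and the goal is the initial configuration.

Consider a window of three consecutive cells and a non-halting content $\alpha$ with the head in the middle. Let $\beta$ and $\gamma$ be its successor contents. If the state is universal, introduce a rule $(\alpha;\beta,\gamma)$. If it is existential, introduce $(\alpha;\beta,\beta)$ and $(\alpha;\gamma,\gamma)$. In a cell $j$ inside the window, the rule $(\alpha;\beta,\gamma)$ is defined only by $(\beta_j,\gamma_j)\mapsto\alpha_j$. Outside the window it is defined only by $(x,x)\mapsto x$ for plain tape symbols $x$.

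There are $O(s)$ rules. Derivation trees of the goal correspond to accepting computation trees of the machine, read from the leaves upwards. Both claims follow. ■

**Proof of Lemma 2.** Non-emptiness of an intersection of DFA is PSPACE-complete [21], and by block coding this holds over two letters. Complement the automata, take their disjoint union, and use their initial states as entries. The instance is covering exactly if the intersection is empty.

Under ETH, sparsification [18] gives a $\delta'>0$ such that 3-SAT with $n$ literal occurrences cannot be decided in time $O(2^{\delta'n})$. It suffices to turn such a formula into an instance with $O(n)$ states that is covering exactly if the formula is unsatisfiable.

Encode an assignment as $u\#v$ with $u,v\in\{0,1\}^n$. Both halves list, for each occurrence, the value of its variable. In $u$ the occurrences are grouped by variable, and in $v$ by clause. Let position $i$ of $u$ correspond to position $\pi(i)$ of $v$.

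A DFA with $O(n)$ states checks the format, that $u$ is constant on each group, and that $v$ satisfies each clause. Its complement supplies one entry.

A second component has entries $w_1,\dots,w_n$. On a bit, $w_i$ moves to $w_{i-1}$ for $i>1$. The state $w_1$ stores the next bit, and the automaton then counts the remaining bits before $\#$, up to $n-1$. On a word of the right format, a run from $w_i$ stores $u_i$ and counts to $n-i$. At $\#$ it can therefore start a countdown to position $\pi(i)$ of $v$. It enters an accepting sink if the bit there differs from the stored one. All other cases lead to a rejecting sink. This component has $O(n)$ states.

The words accepted from no entry are exactly the encodings of satisfying assignments. Finally, let $00$ and $01$ encode the two bits, and let both $10$ and $11$ encode $\#$. This adds two intermediate states per state, which we make accepting. ■

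**Proof of Lemma 6.** For $x\ne0$, let $d=d(x)$ be the dimension of the span of its shifts. Then $x,\sigma x,\dots,\sigma^{d-1}x$ are linearly independent, and $\sigma^dx$ is a combination of them. The $d$ coefficients of this recurrence and $d$ consecutive entries determine $x$. So at most $4^d$ vectors have dimension $d$.

Choose the maps $\psi_b$ independently and uniformly. Put $h=\lceil td/n\rceil$. For every $x\ne0$ and every set $H\subseteq[\ell]\times\{0,\dots,d-1\}$ of size $h$, declare it a *bad event* that $x[j]=0$ for all $j\in H$. By linear independence, this event has probability $2^{-zh}$.

For fixed $x$, the probabilities of these events sum to at most
$$\binom{\ell d}{h}2^{-zh}\le\Big(\frac{3\ell n}{t2^z}\Big)^h\le2^{-8ayh}\le2^{-4d}.$$
Here we used $\ell n\le2s$, condition (4), and $h\ge d/(2ay)$. The expected number of bad events is therefore at most $\sum_{d\ge1}4^d2^{-4d}=1/3$.

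Suppose that some $x\ne0$ vanishes at $t$ or more indices. By averaging, at least $h$ of them have their second component in one cyclic interval of length $d$. A suitable shift of $x$ has the same dimension and causes a bad event. So it suffices to avoid all bad events.

Since $h\le t$, there are at most $2^n(3\ell n/t)^t\le4^n$ bad events. Each is a system of linear equations in the $\ell nz$ bits that describe the maps. Its probability, conditional on any partial assignment, can be computed by Gaussian elimination. Following the method of conditional expectations (see [1]), fix the bits one at a time while keeping the expected number of bad events below $1$. At the end, no bad event occurs. By (4), both $s$ and $z$ are at most $2^n$, so the time is $2^{O(n)}$. ■

### A.2 An example run on which RESI fails

We refer to Figure 5 of [20]. On strings, RESI starts with a table whose rows are labelled by the prefixes of the sample and whose column set $E$ consists of its suffixes. A first loop repairs violations of R-consistency, that is, coverings between rows that fail to persist when a letter is appended. A second loop considers each row that is not prime in the table. It looks for a word, consisting of one letter followed by a member of $E$, that is accepted from this row and from no strictly smaller row. The prime rows of the final table become the states.

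Let $\Gamma=\{0,1\}$, $A=\{00,01\}$, $B=\{00,10\}$ and $G=\{01,10,11\}$. Put
$$L=00\,\Gamma^3\ \cup\ 010\,G\ \cup\ 10\,\Gamma A\ \cup\ 11\,\Gamma B .$$
Let $X_+$ consist of the words of $L$ that do not end in $11$. The non-empty residuals are:

| length of words | residuals |
|---|---|
| 5 | $L$ |
| 4 | $0\Gamma^3\cup10G,\quad 0\Gamma A\cup1\Gamma B$ |
| 3 | $\Gamma^3,\ 0G,\ \Gamma A,\ \Gamma B$ |
| 2 | $\Gamma^2,\ G,\ A,\ B$ |
| 1 | $\Gamma,\ \{0\},\ \{1\}$ |
| 0 | $\{\varepsilon\}$ |

Every residual of length 2 contains a word other than $11$, and the endings $00$, $01$ and $10$ use all useful transitions of the last two steps. So $X_+$ is representative.

The set $E$ consists of all words that lie in some residual and do not end in $11$. It witnesses every non-inclusion between residuals. For length 4, the words $1001$ and $1000$ do so. For length 3, the rows of $0G$, $\Gamma A$ and $\Gamma B$ are
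$$\{001,010\},\qquad\{000,001,100,101\},\qquad\{000,010,100,110\}.$$
These are pairwise incomparable and lie strictly below the row of $\Gamma^3$. The shorter lengths are immediate, and rows of different lengths are non-empty and disjoint. Covering of rows thus coincides with inclusion of residuals, so the first loop adds nothing.

The rows that are not prime in the table are those of $\Gamma$, $\Gamma^2$ and $\Gamma^3$. The residuals $\Gamma=\{0\}\cup\{1\}$ and $\Gamma^2=A\cup G$ are composed, so the second loop finds no word for them. On the other hand,
$$\Gamma^3\setminus(0G\cup\Gamma A\cup\Gamma B)=\{111\}.$$
So $\Gamma^3$ is prime, and $111$ is the only witness. Since $11\notin E$, the second loop does not find it, whatever the order in which the rows are processed.

RESI therefore omits the state $\Gamma^3$. After reading $00$, its automaton can only be in the states $0G$, $\Gamma A$ and $\Gamma B$, and each state accepts a subset of its residual. The automaton rejects $00111$, which belongs to $L$.
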